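# Approximating Chow's Rule for Softmax Models with Linear Scores Takes $K^{\Theta(1/\varepsilon)}$ Reject Classes in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification with rejection (CwR) on $K$ classes can be reduced to ordinary classification with one augmented class. The reduction is exact for unrestricted score functions. We determine how many augmented classes it needs when the scores are affine in fixed features and the posterior is exactly a softmax of affine functions of those features. All results concern the worst case over such distributions at a fixed rejection cost $c$. First, as $K\to\infty$, any $o(K^2)$ reject classes can only guarantee $1/c$ times the Bayes risk, which never rejecting also guarantees. In contrast, $K(K-1)$ reject classes guarantee a factor of $1.48$. Then, for fixed $\varepsilon<1/c-1$ and $K\to\infty$, we show that the number needed for a factor of $1+\varepsilon$ lies between $K^{r-o(1)}$ and $K^{r+1}$. Here $r$ is explicit, and $r\sim\kappa(1-c)/\varepsilon$ as $\varepsilon\to0$, with $\kappa\approx0.204$. Finally, an exponent of order $1/\varepsilon$ remains necessary if the winning score may be decoded arbitrarily. The lower bounds hold for every loss function and training algorithm.

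## 1 Introduction

When a wrong prediction is expensive, a classifier should be allowed to withhold its answer. In the cost-based model of *classification with rejection* (CwR), an error costs $1$ and a rejection costs $c\in(0,1)$. The optimal classifier is Chow's rule [5], which rejects when no class has posterior probability above $1-c$.

There are several ways to learn this rule. *Confidence-based methods* apply a threshold to the outputs of a classifier [14, 17]. *Classifier-rejector methods* train a separate rejection function [6, 10]. Charoenphakdee et al. [3] combine $K$ cost-sensitive binary classifiers.

Our subject is the *augmented-class method*, which adds a score for rejection and outputs the largest of $K+1$ scores. Mozannar and Sontag [12] trained these scores with the cross entropy loss. Cao et al. [2] proved that CwR is equivalent to a $(K+1)$-class problem, so that any classification-calibrated loss gives a consistent surrogate and no confidence threshold is needed. Mao et al. [11] added $\mathcal H$-consistency bounds.

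The estimation error bound in [2] assumes that the model contains an unrestricted minimizer of the surrogate risk. However, a model that is exactly right for the original $K$ classes may be too small for the augmented problem. The closest earlier result is an example of Mao et al. [10], in which a linear classifier-rejector pair expresses a rule that linear scores cannot. To our knowledge, it was not known how large the resulting loss can be, or how many additional reject classes repair it.

We answer both questions for well-specified multinomial logistic models. This is the setting of a linear head on frozen features for which an ordinary softmax head is already exact. Our contributions are as follows, all for fixed $c$ and in the worst case over these models.

- We show that, as $K\to\infty$, a head with $o(K^2)$ reject classes has no better guarantee than a head that never rejects (Section 3).
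- For every integer $r\ge1$, we construct $K(K-1)^r$ reject classes that guarantee an explicit factor $1+\varepsilon_r(c)$, where $\varepsilon_r(c)\sim\kappa(1-c)/r$ (Section 4).
- We prove that, as $K\to\infty$, even $(K/\log^8K)^{r+1}$ reject classes cannot improve on this same factor. This locates the optimal exponent within an additive $1$ (Section 5.1).
- We extend the lower bound, with a smaller constant, to heads that use several scores per class and an arbitrary decoder (Section 5.2).

## 2 Preliminaries

This section fixes the problem, the model and the measure of approximation. Logarithms are natural, and $c\in(0,1)$ is fixed.

### 2.1 Classification with Rejection

Let $[K]=\{1,\dots,K\}$ with $K\ge2$, and let $\eta_y(x)=p(y\mid x)$. A classifier $f$ takes values in $[K]\cup\{\circledR\}$. Its conditional loss at $x$ is $1-\eta_y(x)$ if it predicts $y$, and $c$ if it outputs the reject symbol $\circledR$. Write $R(f)$ for the expected loss and $R^*$ for its minimum over all classifiers.

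Put $\theta=c/(1-c)$, and define the normalized odds of an error by
$$u(x)=\frac{1-\max_y\eta_y(x)}{\theta\,\max_y\eta_y(x)}.$$
The most likely class is wrong with probability $\xi(u)=cu/(1-c+cu)$. Chow's rule rejects when $u\ge1$, and $R^*=\mathbb E\min\{c,\xi(u(x))\}$.

Suppose that we predict the most likely class with probability $a$ and reject otherwise. A direct calculation gives
$$\frac{a\,\xi(u)+(1-a)c}{\min\{c,\xi(u)\}}=\begin{cases}1+\omega(u)(1-a),&u\le1,\\ 1+\omega(u)\,a,&u\ge1,\end{cases}\tag{1}$$
where
$$\omega(u)=\frac{(1-c)(1-u)}{u}\quad(u\le1),\qquad \omega(u)=\frac{(1-c)(u-1)}{1-c+cu}\quad(u\ge1).$$

### 2.2 Linear Heads with Several Reject Classes

**Definition 1.** (Softmax Distribution) A distribution on $\mathbb R^d\times[K]$ is a softmax distribution if $\eta_y(x)=e^{s_y(x)}/\sum_je^{s_j(x)}$ for affine functions $s_1,\dots,s_K$, called its logits. The dimension $d$ and the marginal of $x$ are arbitrary.

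**Definition 2.** (Linear Head) A head with $m\ge1$ reject classes consists of $K+m$ affine functions on $\mathbb R^d$. It selects the largest score, breaking ties toward the smallest index. It predicts that index if it is at most $K$, and rejects otherwise. We denote the set of these classifiers by $\mathcal H_m$.

The case $m=1$ is the method of [2] with affine scores. Its surrogate $\Phi(g,y)+(1-c)\Phi(g,K+1)$ can also be used for larger $m$, by letting $g_{K+1}$ be the maximum of the reject scores.

**Definition 3.** (Approximation Factor)
$$\Gamma_c(K,m)=\sup_{\text{softmax distributions}}\ \inf_{f\in\mathcal H_m}\frac{R(f)}{R^*}.$$

The denominator is always positive, and $\Gamma_c(K,m)$ is non-increasing in $m$. The head is chosen with full knowledge of the distribution. Hence a lower bound on $\Gamma_c$ applies to every surrogate loss, including one selected for the dataset, and to every sample size. Table 1 collects the main bounds.

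*Table 1: Worst-case ratio to the Bayes risk on softmax distributions. The $o(1)$ terms refer to $K\to\infty$ with $c$ and $r\ge1$ fixed.*

| Decision rule | Reject classes | Ratio |
|---|---|---|
| Threshold on the true softmax | none | $1$ |
| Linear head | $o(K^2)$, including one | $1/c-o(1)$ |
| Linear head | $K(K-1)$ | at most $1.48$ |
| Linear head | $K(K-1)^r$ | at most $1+\varepsilon_r(c)$ |
| Linear head | at most $(K/\log^8K)^{r+1}$ | at least $1+\varepsilon_r(c)-o(1)$ |

## 3 Failure of the Reduction with Few Reject Classes

We first show that the number of reject classes must be of the order of the number of pairs of ordinary classes.

**Theorem 1.** Let $t\ge2$ be an integer with $c\le1-1/t$. Suppose that $[K]$ has $N$ subsets of size $t$, any two of which share at most one element. Then, for $m\le N$,
$$\Gamma_c(K,m)\ge\frac mN+\Big(1-\frac mN\Big)\frac{1-1/t}{c}.\tag{2}$$
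Consequently, for every $c\in(0,1)$, if $m=o(K^2)$ then $\Gamma_c(K,m)\to1/c$ as $K\to\infty$.

The proof is in Appendix A. The region in which a given reject score wins is convex. We construct many ambiguous inputs such that the segment between any two contains an easy input. A similar use of convexity appears in the hiding sets of Kaibel and Weltge [9].

The effect is already large for small $K$. Taking all pairs in (2) gives $\Gamma_{0.05}(10,1)\ge9.8$. It also gives $\Gamma_c(K,1)>1$ whenever $K\ge3$ and $c<1/2$. In that range, there is therefore a softmax distribution on which affine scores violate the identifiability assumption of [2, Theorem 3] for every calibrated loss at once. Otherwise, the consistency theorem of [2] would produce a head with risk $R^*$.

## 4 Approximating Chow's Rule with More Reject Classes

We now construct heads whose risk approaches $R^*$. They imitate a randomized rule that accepts with probability $e^{-\beta u^r}$, so we begin with the guarantee of that rule.

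### 4.1 The Approximation Constants

By (1), its largest relative excess losses on the two sides of Chow's threshold are
$$U_r(\beta)=\sup_{0<u<1}\omega(u)\big(1-e^{-\beta u^r}\big),\qquad V_r(\beta)=\sup_{u>1}\omega(u)\,e^{-\beta u^r}.$$
Their rescaled limits are
$$U_\infty(\beta)=\sup_{z>0}z\big(1-\exp(-\beta e^{-z})\big),\qquad V_\infty(\beta)=\sup_{z>0}z\exp(-\beta e^{z}).$$

**Lemma 1.** For each integer $r\ge1$, there is a unique $\beta_r>0$ with $U_r(\beta_r)=V_r(\beta_r)$. Call the common value $\varepsilon_r(c)$. Likewise, $U_\infty$ and $V_\infty$ meet at a unique point, with common value $\kappa$. These values are positive, and
$$\varepsilon_1(c)\le0.48(1-c),\qquad\lim_{r\to\infty}r\,\varepsilon_r(c)=\kappa(1-c).$$

We prove the lemma in Appendix B. Numerically, $\kappa\approx0.204$.

### 4.2 Construction of the Reject Classes

If $y$ is the most likely class at $x$, then
$$(\theta u(x))^r=\Big(\sum_{j\ne y}e^{s_j(x)-s_y(x)}\Big)^r.$$
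The right side expands into $(K-1)^r$ exponentials of affine functions. We create one reject class for each term and give it a random bias.

**Theorem 2.** For all $K\ge2$ and integers $r\ge1$,
$$\Gamma_c\big(K,\,K(K-1)^r\big)\le1+\varepsilon_r(c).$$
If one fixed class is almost surely the unique most likely class, then $(K-1)^r$ reject classes give the same bound.

Appendix C contains the proof. The random biases come from the Gumbel-max identity (see [8]). Raising a sum to a power to sharpen a coarse estimate is a familiar step in approximate counting [18]. For $K=10$ and $c=0.05$, the theorem shows that $90$ reject classes lower the factor from at least $9.8$ to at most $1.46$.

## 5 Lower Bounds

The construction in Section 4 keeps the ordinary scores close to the true logits and uses reject scores of a special form. We now show how little can be gained from other choices.

### 5.1 Optimality of the Approximation Constants

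**Theorem 3.** Fix an integer $r\ge1$ and $\delta>0$. For every sufficiently large $K$, there is a softmax distribution with features in $\mathbb R^{K-1}$ on which every head with $m\le(K/\log^8K)^{r+1}$ reject classes satisfies
$$R(f)\ge\big(1+\varepsilon_r(c)-\delta\big)R^*.$$
Under this distribution, all logits lie in $[-4\log K,0]$, and class $K$ is always the unique most likely class.

The proof is in Appendix D. In the hard distribution, a small random set $S$ of classes competes with class $K$, and the other logits are truncated Gaussian noise. Chow's rule essentially counts the elements of $S$. The noise prevents an affine score from counting. Up to a vanishing error, a head can only test whether $S$ contains a member of some family of sets of size at most $r$. We then show that no such test passes from acceptance to rejection more sharply than $e^{-\beta u^r}$.

The first step separates large and small coefficients and applies Nazarov's inequality [13], in the spirit of work on fooling polytopes [15]. The second adapts the satisfiability coding lemma of Paturi, Pudlák and Zane [16], which Amano [1] used to bound average sensitivity. De et al. [7] study the related problem of approximating convex sets by polytopes under the Gaussian measure.

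**Corollary 1.** Fix $0<\varepsilon<1/c-1$. Let $m(K,\varepsilon)$ be the least $m$ with $\Gamma_c(K,m)\le1+\varepsilon$. Let $r(\varepsilon)$ be the least $r\ge1$ with $\varepsilon_r(c)\le\varepsilon$.

1. If $r(\varepsilon)=1$, then $m(K,\varepsilon)=\Theta(K^2)$. Otherwise, for all large $K$,
$$(K/\log^8K)^{r(\varepsilon)}<m(K,\varepsilon)\le K^{r(\varepsilon)+1}.$$
2. As $\varepsilon\to0$, we have $r(\varepsilon)\sim\kappa(1-c)/\varepsilon$.
3. Restrict Definition 3 to distributions in which one fixed class is almost surely the unique most likely class. For each real $a\ge1$, the factor with $\lfloor K^a\rfloor$ reject classes converges to $1+\varepsilon_{\lfloor a\rfloor}(c)$ as $K\to\infty$.

The derivation is in Appendix E. In part 3 the trade-off is known exactly, and it changes only when the exponent crosses an integer.

### 5.2 Reductions with Arbitrary Decoders

A more general reduction could split the ordinary classes as well. A *decoded head* has $M$ affine scores and an arbitrary map $[M]\to[K]\cup\{\circledR\}$, which it applies to the smallest maximizing index. Its acceptance regions need not be convex, so Theorem 3 does not cover it.

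**Theorem 4.** Fix an integer $r\ge1$. For every sufficiently large $K$, there is a softmax distribution with features in $\mathbb R^{K-1}$ on which every decoded head with $M\le(K/\log K)^{r+1}$ scores satisfies
$$R(f)\ge\Big(1+\frac{1-c}{8r}\Big)R^*.$$

Appendix F gives the proof. Unlike Theorem 3, it uses logits of very large magnitude.

## 6 Conclusion

One augmented class suffices for CwR when scores are unrestricted. With affine scores, a well-specified softmax model and $K\to\infty$, a worst-case factor of $1+\varepsilon$ takes $K^{\Theta(1/\varepsilon)}$ augmented classes. We found the leading constant of this exponent as $\varepsilon\to0$, and showed that arbitrary decoding does not change its order. Since the obstruction lies in the decision rule, no choice of loss removes it.

## A Proof of Theorem 1

*Proof.* Take $d=K$ and $s(x)=x$, and let $B>0$. For each set $I$ of the family, define a *hard point* $v_I$ whose $y$-th coordinate is $0$ for $y\in I$ and $-3B(K+y)$ otherwise. Every prediction at $v_I$ has conditional loss at least $1-1/t$.

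For $I\ne J$, define the *easy point* $(2v_I+v_J)/3$. Its $y$-th coordinate is
$$\begin{cases}0,&y\in I\cap J,\\-B(K+y),&y\in I\setminus J,\\-2B(K+y),&y\in J\setminus I,\\-3B(K+y),&\text{otherwise.}\end{cases}$$
If $I\cap J$ is a singleton, its coordinate exceeds all others by at least $B$. If $I\cap J$ is empty, the same holds for coordinate $\min I$. The Bayes loss at an easy point is therefore at most $Ke^{-B}$.

Give each hard point weight $1$ and each easy point weight $N/c$. We omit the normalization, which cancels in ratios. Then
$$R^*\le Nc+N^3Ke^{-B}/c.$$

A head that rejects an easy point has risk at least $N$. Suppose that a head rejects no easy point. The region in which a given reject score wins is an intersection of open and closed halfspaces, so it is convex. It thus contains at most one hard point, and at most $m$ hard points are rejected in total. Since $c\le1-1/t$, in both cases the risk is at least $mc+(N-m)(1-1/t)$. Letting $B\to\infty$ proves (2).

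For the limit, fix $t$ with $c\le1-1/t$. For large $K$, Bertrand's postulate gives a prime $q\ge t$ with $K/(4t)\le q\le K/t$. Identify $tq$ of the classes with $[t]\times\mathbb F_q$. The sets $\{(i,a+bi):i\in[t]\}$, for $a,b\in\mathbb F_q$, pairwise share at most one element. Hence (2) applies with
$$N=q^2\ge K^2/(16t^2).\tag{3}$$
If $m=o(K^2)$, it follows that $\liminf\Gamma_c(K,m)\ge(1-1/t)/c$. Now let $t\to\infty$.

Conversely, use the true logits as the ordinary scores and $s_1-1$ as every reject score. This head never rejects, and its conditional loss is $\xi\le\min\{c,\xi\}/c$. So $\Gamma_c(K,m)\le1/c$. ∎

## B Proof of Lemma 1

*Proof.* For finite $r$ and for $r=\infty$, the function $U_r$ is positive, non-decreasing and $1$-Lipschitz, and it tends to $0$ as $\beta\to0$. The function $V_r$ is positive, finite and convex on $(0,\infty)$, hence continuous. For $\beta'>\beta$ it satisfies $V_r(\beta')\le e^{-(\beta'-\beta)}V_r(\beta)$, so it decreases strictly to $0$. The two functions therefore meet exactly once, at a positive value.

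Monotonicity also gives, for every $\beta>0$,
$$\min\{U_r(\beta),V_r(\beta)\}\le\varepsilon_r(c)\le\max\{U_r(\beta),V_r(\beta)\}.\tag{4}$$

For $r=1$, we have $U_1(\beta)\le(1-c)\beta$ and
$$V_1(\beta)\le(1-c)\sup_{u>1}(u-1)e^{-\beta u}=(1-c)e^{-\beta-1}/\beta.$$
At $\beta=0.48$, both bounds are at most $0.48(1-c)$.

For the limit, substitute $u=e^{-z/r}$ in $U_r$ and $u=e^{z/r}$ in $V_r$. In both cases, $r\omega(u)/(1-c)\to z$ uniformly for bounded $z$, and this quantity is at most $ze^{z/2}$ when $r\ge2$. The remaining factors are at most $\beta e^{-z}$ and $\exp(-\beta e^z)$, respectively, so large $z$ contributes uniformly little. Thus
$$rU_r(\beta)\to(1-c)U_\infty(\beta),\qquad rV_r(\beta)\to(1-c)V_\infty(\beta).$$
Apply (4) at the point where $U_\infty=V_\infty=\kappa$. ∎

## C Proof of Theorem 2

*Proof.* Fix a softmax distribution and put $\beta=\beta_r$. Draw independent standard exponential variables $E_J$ for $J\in[K]^r$. For $y\in[K]$ and $J=(j_1,\dots,j_r)\in([K]\setminus\{y\})^r$, define the affine function
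$$v_{y,J}(x)=\sum_{i=1}^r\big(s_{j_i}(x)-s_y(x)\big)+\log\frac{\beta}{\theta^rE_J}.$$
Let $y(x)$ be the smallest maximizer of $s_y(x)$. Let $f_E$ reject if $v_{y(x),J}(x)>0$ for some $J$, and predict $y(x)$ otherwise.

For fixed $x$ and $y=y(x)$, independence gives
$$\Pr_E[f_E(x)=y]=\prod_J\exp\Big(-\beta\theta^{-r}\prod_{i=1}^re^{s_{j_i}(x)-s_y(x)}\Big)=e^{-\beta u(x)^r}.$$
By (1) and the definition of $\varepsilon_r(c)$, the conditional loss averaged over $E$ is at most $1+\varepsilon_r(c)$ times the Bayes loss at $x$. By Fubini's theorem, some realization of $E$ satisfies $R(f_E)\le(1+\varepsilon_r(c))R^*$. Fix it.

It remains to approximate $f_E$ by heads. For $\tau>0$, take the ordinary scores and the $K(K-1)^r$ reject scores to be
$$g_y=s_y-\tau y,\qquad h_{y,J}=g_y+\tau^2v_{y,J}.$$
Fix $x$. For all small $\tau$, the score $g_{y(x)}(x)$ exceeds every other ordinary score by at least $\tau$. The winner is then $g_{y(x)}$ or one of the $h_{y(x),J}$, and the head agrees with $f_E(x)$. By bounded convergence, its risk tends to $R(f_E)$ as $\tau\to0$.

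If $y(x)$ is almost surely constant, only the $(K-1)^r$ reject scores belonging to that class are needed. ∎

## D Proof of Theorem 3

### D.1 Planted Distributions

Put $n=K-1$ and $s(x)=(x_1,\dots,x_n,0)$. Let $L=L(n)\to\infty$ with $L=o(n)$. Let $b\in\mathbb R^n$ be a random *background* with all $b_j\le-2\log n$. For $S\subseteq[n]$, define
$$x^S_j=\begin{cases}-\log L,&j\in S,\\ b_j,&j\notin S.\end{cases}$$
For fixed $u>0$, let $P_u$ be the law of $x^S$ when $S$ is independent of $b$ and contains each $j$ independently with probability
$$p_u=1-\exp(-\theta uL/n).$$
For large $n$, class $K$ is the unique most likely class.

**Lemma 2.** Fix $0<u_0<1<u_1$ and positive $w_0,w_1$ with $w_0+w_1=1$. Mix $P_{u_0}$ and $P_{u_1}$ with weights proportional to $w_i/\min\{c,\xi(u_i)\}$. For a classifier $f$, put $a_i=P_{u_i}(f=K)$. Then, uniformly in $f$,
$$\frac{R(f)}{R^*}\ge1+w_0\,\omega(u_0)(1-a_0)+w_1\,\omega(u_1)\,a_1-o(1).$$

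*Proof.* We have $\theta u(x^S)=|S|/L+O(1/n)$. Under $P_{u_i}$, Chebyshev's inequality shows that $u(x^S)\to u_i$ in probability. So $1-\eta_K\to\xi(u_i)$ in $L^1$, and the Bayes risk of this component tends to $\min\{c,\xi(u_i)\}$.

Predicting any $j\ne K$ costs at least $1-1/L$, which is at least $c$ for large $n$. The risk of $f$ on component $i$ is therefore at least $a_i\xi(u_i)+(1-a_i)c-o(1)$. Apply (1) and sum over the two components. ∎

### D.2 Tests Built from Small Sets

The next lemma uses the random-order argument of [16].

**Lemma 3.** Let $\mathcal F$ be a family of subsets of $[n]$, each of size at most $r$. Let $S$ contain each element independently with probability $1-e^{-t}$. Let $Q(t)$ be the probability that $S$ contains no member of $\mathcal F$. For $0<t_0\le t_1$,
$$Q(t_1)\ge Q(t_0)^{(t_1/t_0)^r}.$$

*Proof.* If $\emptyset\in\mathcal F$, both sides vanish. Otherwise $Q>0$. Call a set *free* if it contains no member of $\mathcal F$. For free $I$, let $\nu(I)$ count the elements $j\notin I$ for which $I\cup\{j\}$ is not free. Write $\mu_t$ for the law of $S$. We may view each absent element as entering $S$ at rate $1$, so
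$$-Q'(t)=\sum_{I\text{ free}}\mu_t(I)\,\nu(I).$$

Fix an ordering $\pi$ of $[n]$, and build a free set by visiting the elements in that order. If adding the current element would destroy freeness, skip it. Otherwise add it with probability $1-e^{-t}$. A free set $I$ is produced with probability $\mu_t(I)e^{t\nu_\pi(I)}$, where $\nu_\pi(I)$ is the number of forced skips on the way to $I$. Hence
$$\sum_{I\text{ free}}\mu_t(I)\,e^{t\nu_\pi(I)}=1.$$

If $j$ is counted by $\nu(I)$, some $C\in\mathcal F$ satisfies $j\in C\subseteq I\cup\{j\}$. The element $j$ is skipped whenever it comes last among the elements of $C$. For uniformly random $\pi$, this gives $\mathbb E_\pi\nu_\pi(I)\ge\nu(I)/r$. Applying Jensen's inequality first over $\pi$ and then over $I$,
$$1\ge\sum_{I\text{ free}}\mu_t(I)\,e^{t\nu(I)/r}\ge Q(t)\exp\Big(-\frac{tQ'(t)}{rQ(t)}\Big).$$
With $H=-\log Q$, this says that $tH'\le rH$. So $H(t)/t^r$ is non-increasing, which is the claim. ∎

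### D.3 From Linear Heads to Small Sets

We use Nazarov's inequality in the following form [13, 4]. If $Y$ is a centered Gaussian vector in $\mathbb R^N$ with all variances at least $\sigma^2>0$, then for $z\in\mathbb R^N$ and $\Delta>0$,
$$\Pr[Y_i\le z_i+\Delta\ \ \forall i]-\Pr[Y_i\le z_i\ \ \forall i]\le\frac{\Delta}{\sigma}\big(\sqrt{2\log N}+2\big).\tag{5}$$

Take $L=\log n$ and $b_j=-3\log n+Z_j$, where the $Z_j$ are independent standard Gaussians conditioned on $\max_j|Z_j|\le\log n$. All logits then lie in $[-4\log K,0]$.

**Lemma 4.** Fix $0<u_0<1<u_1$ and put $k=(u_1/u_0)^r$. Uniformly over heads with $m\le(K/\log^8K)^{r+1}$,
$$a_1\ge a_0^{\,k}-o(1).$$

*Proof.* Removing the conditioning on $Z$ changes every probability by $o(1)$, so we work with unconditioned Gaussians.

The head predicts $K$ exactly when $N=m+K-1$ affine constraints hold. Each has the form $\phi_i(x)<0$ or $\phi_i(x)\le0$. Since $r\ge1$, we have $N\le2(K/\log^8K)^{r+1}$ for large $K$.

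Put $\ell=\lceil\log^6n\rceil$. Let $T_i\subseteq[n]$ index $\ell$ linear coefficients of $\phi_i$ that are largest in absolute value. Call $i$ *dense* if all these coefficients are nonzero. For dense $i$, rescale $\phi_i$ by a positive number so that its coefficients have magnitude at least $1$ on $T_i$ and at most $1$ elsewhere. If $i$ is not dense, $\phi_i$ depends only on the coordinates in $T_i$.

Fix $u\in\{u_0,u_1\}$ and write $p=p_u=O(\log n/n)$. Consider the events
$$\mathcal A=\{x^S\text{ satisfies every constraint}\},\qquad\mathcal A'=\{x^{S\cap T_i}\text{ satisfies constraint }i\text{ for every }i\}.$$

*Step 1: $\mathcal A$ and $\mathcal A'$ differ with probability $o(1)$.* With probability $1-o(1)$, we have $|S|\le2\theta u_1\log n$ and $|Z_j|\le\log n$ for all $j\in S$. Condition on such values of $S$ and $(Z_j)_{j\in S}$.

For non-dense $i$, the two tests coincide. For dense $i$,
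$$|\phi_i(x^S)-\phi_i(x^{S\cap T_i})|\le4|S|\log n\le D:=8\theta u_1\log^2n.$$
So the events can differ only if a dense constraint exists and $\max_{i\text{ dense}}\phi_i(x^S)\in[-D,D]$. The variables in this maximum are conditionally jointly Gaussian, with variances at least $\ell-|S|\ge\ell/2$. By (5), the probability is
$$O\big(D\sqrt{\log N}/\sqrt\ell\big)=O\big((\log n)^{-1/2}\big).$$

*Step 2: $\mathcal A'$ is close to a test of the type in Lemma 3.* Now fix $Z$. List, in any order, all pairs $(i,C)$ such that $C\subseteq T_i$, $|C|\le r$, and $x^C$ violates constraint $i$. Let $\mathcal F_Z$ be the family of sets $C$ that occur. This family does not depend on $S$ or $u$. Let $\mathcal A''$ be the event that $S$ contains no member of $\mathcal F_Z$.

If $\mathcal A''$ holds and $\mathcal A'$ fails, then $|S\cap T_i|\ge r+1$ for some $i$. This has probability at most
$$N(\ell p)^{r+1}=O\big((\log n)^{-(r+1)}\big).$$

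If $\mathcal A'$ holds and $\mathcal A''$ fails, let $(i,C)$ be the first listed pair with $C\subseteq S$. Then $S$ must meet $T_i\setminus C$. Given $C\subseteq S$, the event that $(i,C)$ is first is decreasing in the remaining coordinates of $S$. Conditional on $(i,C)$ being first, each $j\notin C$ therefore lies in $S$ with probability at most $p$. Summing over the disjoint possibilities for the first pair bounds this case by $\ell p=o(1)$.

*Step 3: Comparison of the components.* Let $Q_Z$ be the function of Lemma 3 for $\mathcal F_Z$, and put $t_i=\theta u_iL/n$. Steps 1 and 2 give $a_i=\mathbb E_ZQ_Z(t_i)+o(1)$. By Lemma 3 and Jensen's inequality,
$$\mathbb E_ZQ_Z(t_1)\ge\mathbb E_Z\big[Q_Z(t_0)^k\big]\ge\big(\mathbb E_ZQ_Z(t_0)\big)^k.$$
All error terms are uniform in the head, and the lemma follows. ∎

### D.4 Completing the Proof

Put $\beta=\beta_r$. Choose $0<u_0<1<u_1$ such that
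$$\omega(u_0)\big(1-e^{-\beta u_0^r}\big)\ge\varepsilon_r(c)-\delta/2,\qquad\omega(u_1)\,e^{-\beta u_1^r}\ge\varepsilon_r(c)-\delta/2.$$
Let $k=(u_1/u_0)^r$ and $\bar a=e^{-\beta u_0^r}$, so that $\bar a^k=e^{-\beta u_1^r}$. Choose positive $w_0,w_1$ with sum $1$ and
$$w_0\,\omega(u_0)=w_1\,\omega(u_1)\,k\,\bar a^{k-1}.$$
The function
$$\psi(a)=w_0\,\omega(u_0)(1-a)+w_1\,\omega(u_1)\,a^k$$
is convex on $[0,1]$, and $\psi'(\bar a)=0$. Hence $\psi(a)\ge\psi(\bar a)\ge\varepsilon_r(c)-\delta/2$ for all $a\in[0,1]$.

On the mixture of Lemma 2, Lemma 4 now gives
$$R(f)/R^*\ge1+\psi(a_0)-o(1)\ge1+\varepsilon_r(c)-\delta$$
for all large $K$ and every head of the stated size. ∎

## E Proof of Corollary 1

*Proof.* The upper bounds in part 1 follow from Theorem 2. If $r(\varepsilon)\ge2$, then $\varepsilon_{r(\varepsilon)-1}(c)>\varepsilon$, and Theorem 3 with $r(\varepsilon)-1$ gives the lower bound. If $r(\varepsilon)=1$, choose $t$ with $(1-1/t)/c>1+\varepsilon$. Then (2) and (3) force $m=\Omega(K^2)$.

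For part 2, positivity of each $\varepsilon_r(c)$ implies that $r(\varepsilon)\to\infty$. Apply Lemma 1 to the inequalities $\varepsilon_{r(\varepsilon)}(c)\le\varepsilon<\varepsilon_{r(\varepsilon)-1}(c)$.

For part 3, put $r=\lfloor a\rfloor$. For large $K$,
$$(K-1)^r\le\lfloor K^a\rfloor\le(K/\log^8K)^{r+1}.$$
The second statement of Theorem 2 gives the upper bound. Theorem 3 gives the matching lower bound, because its distribution has a fixed most likely class. ∎

## F Proof of Theorem 4

*Proof.* We use the planted distributions of Appendix D.1 with
$$L=\log\log n,\qquad u_0=e^{-1/(2r)},\qquad u_1=e^{1/(2r)}.$$
Put $\bar M=(K/\log K)^{r+1}$ and $\Lambda=\bar M^2n^3$. The background is $b_j=-\log L-W_j$, where the variables $\log W_j$ are independent and uniform on $[\Lambda,2\Lambda]$. Fix a decoded head with at most $\bar M$ scores.

*Step 1: The cells are closed under intersection.* At $x^S$, the difference of any two scores has the form
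$$\alpha_0+\sum_{j\notin S}\alpha_jW_j.$$
Two given nonzero terms among $\alpha_0,\alpha_1W_1,\dots,\alpha_nW_n$ are within a factor of $2$ in magnitude with probability at most $2\log2/\Lambda$. By a union bound, with probability $1-O(1/n)$ this happens for no pair of terms and no pair of scores. Fix such a $W$.

The sign of each difference is now the sign of its largest remaining term, or zero if no nonzero term remains. The terms remaining at $S\cap S'$ are those remaining at $S$ or at $S'$. So the sign at $S\cap S'$ equals the sign at $S$ or the sign at $S'$. It follows that each *cell*
$$\mathcal C_h=\{S:\text{score }h\text{ wins at }x^S\}$$
is closed under intersection. Each nonempty cell has a least member $C_h$. Since cells are disjoint, $C_h$ determines $h$.

*Step 2: Typical sets can be thinned within their cell.* Let $S_1$ be drawn with probability $p=p_{u_1}$ per element, and let $\mathcal C_h$ be its cell. Call $S_1$ *good* if

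- $|C_h|\le r$, and
- every $S$ with $C_h\subseteq S\subseteq S_1$ belongs to $\mathcal C_h$.

Since $C_h\subseteq S_1$, the first condition fails with probability at most $\bar Mp^{r+1}=o(1)$.

For the second, consider any pair $(C_{h'},S)$ such that $C_{h'}\subseteq S$, $S\notin\mathcal C_{h'}$, and some member of $\mathcal C_{h'}$ contains $S$. The intersection of all such members lies in $\mathcal C_{h'}$. It therefore contains an element $j\notin S$, which we fix in advance for this pair.

If the second condition fails, then $S_1\supseteq S\cup\{j\}$ for one of these pairs. Each $S$ occurs in at most $2^{|S|}$ pairs. The probability of failure is thus at most
$$\sum_{S\subseteq[n]}2^{|S|}p^{|S|+1}=p(1+2p)^n\le p\,e^{2\theta u_1L}=o(1).$$

*Step 3: Comparison of the components.* Obtain $S_0$ by keeping each element of $S_1$ independently with probability $p_{u_0}/p_{u_1}$. Then $S_0$ has the law used in $P_{u_0}$. By concavity, $p_{u_0}/p_{u_1}\ge u_0/u_1=e^{-1/r}$.

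If $S_1$ is good, then with probability at least $1/e$ all of $C_h$ is kept, and $S_0$ stays in the same cell. Apply this to the cells not decoded as $K$, and average over $W$:
$$1-a_0\ge(1-a_1)/e-o(1).$$

Choose the weights in Lemma 2 so that $w_0\omega(u_0)/e=w_1\omega(u_1)$. The lemma gives
$$\frac{R(f)}{R^*}\ge1+\Big(\frac e{\omega(u_0)}+\frac1{\omega(u_1)}\Big)^{-1}-o(1).$$
Finally,
$$\omega(u_0)\ge\frac{1-c}{2r},\qquad\omega(u_1)\ge(1-c)\big(1-e^{-1/(2r)}\big)\ge\frac{(1-c)(1-e^{-1/2})}{r}.$$
Since $2e+(1-e^{-1/2})^{-1}<8$, the theorem follows for all large $K$. ∎

## G Limitations

The results concern affine scores on fixed features. A network trained end to end can change its features, and the single nonlinear reject score $\log\sum_je^{s_j}+\log(1-c)$ represents Chow's rule exactly, up to ties.

Theorems 3 and 4 are asymptotic in $K$ for fixed $r$ and $c$, whereas inequality (2) and Theorem 2 apply at finite $K$. For general softmax distributions and $r(\varepsilon)\ge2$, a gap of $1$ remains between the lower and upper exponents. Theorem 2 shows that accurate heads exist, but it does not show that minimizing a particular surrogate finds them.
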